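# On the Undecidability of Finite Test Sets for Concave Quartic Integer Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A test set for an objective function and a constraint matrix supplies an improving step at every nonoptimal feasible point, whatever the right-hand side and the variable bounds. We show that the existence of a finite test set is undecidable, and in fact $\Sigma^0_2$-complete, already for strictly concave quartic polynomials in a fixed, sufficiently large number of variables subject to bounds alone. When such a quartic has a finite test set, the least size of one admits no computable bound. Degree four is best possible: concave rational polynomials of degree at most three, or in at most two variables, always have finite test sets, while a concave quartic in three variables may have none.

*Key words:* Integer programming, test sets, Graver basis, concave polynomials, Hilbert's tenth problem

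## 1 Introduction and related work

A local maximum of a concave function on a convex set is a global maximum. The integer counterpart of this fact would say that a finite list of steps suffices to improve every nonoptimal point. Such lists are known for several classes of objectives, and we ask how far these classes can be enlarged.

We first fix notation. Given $f:\mathbb Z^n\to\mathbb R$, an integer matrix $A$, an integer vector $b$, and integer bounds $l\le u$ whose entries may be infinite, consider

$$P(f,A,b,l,u):\qquad \max\{f(x)\ :\ x\in\mathbb Z^n,\ Ax=b,\ l\le x\le u\}.$$

Let $L(A)$ be the real kernel of $A$. A set $T\subset\mathbb Z^n\cap L(A)$ is a *test set for $(f,A)$* if, for all $b,l,u$ and every nonoptimal feasible $x$, there is a $t\in T$ such that $x+t$ is feasible and $f(x+t)>f(x)$. Thus $T$ may not depend on $x$, $b$, $l$ or $u$. The case $A=0$ is that of bounds alone. A polynomial is called concave if it is concave on $\mathbb R^n$.

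Graver [3] constructed finite test sets for linear objectives. His result has the following two extensions.

**Theorem 1.1 (Murota, Saito and Weismantel [12]; Hemmecke [4])** *If $f(x)=\sum_{i=1}^r\phi_i(c_i^Tx)$, with $c_i\in\mathbb Z^n$ and concave $\phi_i:\mathbb R\to\mathbb R$, then $(f,A)$ has a finite test set for every $A$.*

For integer vectors $x,y,z$, put $\Delta(x,y,z):=f(x+y+z)+f(x)-f(x+y)-f(x+z)$.

**Theorem 1.2 (Lee, Onn and Weismantel [9])** *Let $L(A)$ be subdivided into finitely many rational polyhedral cones, each contained in an orthant. Suppose that every cone $Q$ satisfies one of the following:*

*(a) $\Delta(x,y,z)\le0$ for all $x$ and all $y,z\in Q$;*

*(b) $\Delta(x,y,z)\ge0$ whenever $x,y$ lie in a common orthant and $z\in Q$.*

*Then $(f,A)$ has a finite test set.*

Kobayashi, Murota and Weismantel [7] verified the minimization form of (a) for L-convex and M-convex functions. Lee, Onn, Romanchuk and Weismantel [8] found cones of polynomials that can be optimized by line searches in Graver directions. All of these are sufficient conditions. On the negative side, Hilbert's tenth problem makes general polynomial integer programming unsolvable [5,2]. That obstruction disappears for concave polynomials, which can be maximized in polynomial time when the dimension and degree are fixed [6]. One might therefore hope that they always have finite test sets, or at least that the exceptions can be recognized.

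We prove that both hopes fail. Our main results (Theorem 5.6 and Corollary 5.7) concern strictly concave quartics with integer coefficients, in a certain fixed number $n$ of variables, with $A=0$.

- Having a finite test set is $\Sigma^0_2$-complete. So no system of finite, mechanically checkable certificates covers exactly the quartics that have one, or exactly those that do not.
- No algorithm distinguishes the quartics for which $\{-4,\dots,4\}^n$ is a test set from those with no finite test set.
- When the smallest test set is finite, its size is not bounded by any computable function of the coefficients.

In Section 2, we identify the smallest test set and show that the hypothesis of Theorem 1.2 forces concavity along the lattice lines parallel to $L(A)$. In Section 3, we determine the dimensions and degrees in which all concave rational polynomials have finite test sets. Section 4 gives a short reduction from Diophantine equations that uses higher degree but treats all matrices $A$ at once. Section 5 is devoted to quartics.

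## 2 The smallest test set

Throughout, $F:=-f$, so that we minimize $F$. We write $|\cdot|$ for the Euclidean norm, and $g\sqsubseteq h$ if $g_ih_i\ge0$ and $|g_i|\le|h_i|$ for all $i$.

**Definition 2.1** Let $x,y\in\mathbb Z^n$ with $Ax=Ay$. An integer point $v\ne x,y$ is *intermediate* if $Av=Ax$ and $v$ lies in the smallest box containing $x$ and $y$. The pair $(x,y)$ is *critical* if $F(y)<F(x)$ and every intermediate $v$ has $F(v)\ge F(x)$. Let
$$T(f,A):=\{y-x\ :\ (x,y)\text{ is critical}\}.$$

This set collects the minimal improving steps used, one point at a time, in [9, Theorem 2.2].

**Lemma 2.2** *A set $T\subset\mathbb Z^n\cap L(A)$ is a test set for $(f,A)$ if and only if it contains $T(f,A)$.*

PROOF. If $(x,y)$ is critical and the bounds describe the box spanned by $x$ and $y$, then $y-x$ is the only improving step at $x$. Conversely, if $x$ is not optimal for some $b,l,u$, and $t$ is a $\sqsubseteq$-minimal feasible improving step, then $(x,x+t)$ is critical. □

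We use two immediate properties of a critical pair $(x,y)$.

**(C1)** Every intermediate $v$ satisfies $F(v)\ge\max\{F(x),F(y)\}$.

**(C2)** All intermediate $v,v'$ satisfy $F(v)+F(v')>F(x)+F(y)$.

Alternative (b) of Theorem 1.2 seems to reach beyond concavity. The next observation shows that it does not, and explains our focus on concave objectives.

**Proposition 2.3** *Under the hypothesis of Theorem 1.2, $\Delta(x,z,z)\le0$ for all $x\in\mathbb Z^n$ and $z\in\mathbb Z^n\cap L(A)$.*

PROOF. Since $\Delta(x,z,z)=\Delta(x+2z,-z,-z)$, we may assume that both $z$ and $-z$ lie in cones of type (b). Put $D(x):=f(x+z)-f(x)$. Condition (b) for $z$ gives $D(x+y)\ge D(x)$ when $x$ and $y$ share an orthant. For $-z$, it gives $D(x+y)\le D(x)$ when $x+z$ and $y$ share an orthant.

Let $y\sqsubseteq z$ be a signed unit vector with $y_i\ne0$. If $x_iy_i\ge0$, the second inequality gives $D(x+y)\le D(x)$. If $x_iy_i<0$, the first, applied to $x+y$ and $-y$, gives the same conclusion. As $z$ is a sum of such vectors $y$, we get $D(x+z)\le D(x)$. □

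In particular, the closing remark of the report version of [9], that the theorem covers $f=x_1x_2$, needs correction. This function has no finite test set for $A=0$: in the box $[-r,r+1]^2$ with $r\geq1$, the point $(-r,-r)$ is not optimal, and every better point has both coordinates at least $r$.

## 3 Polynomials of small degree or dimension

For a tuple $V$ of variables, let $\langle V\rangle:=1+|V|^2$. We denote by $H_F$ the Hessian quadratic form of $F$, evaluated at a direction whose coordinates carry dots. Differentiation gives, for integers $D\ge1$,

$$2D\langle V\rangle^{D-1}|\dot V|^2\ \le\ H_{\langle V\rangle^D}\ \le\ 4D^2\langle V\rangle^{D-1}|\dot V|^2. \tag{1}$$

We shall obtain convexity by adding such powers. A similar domination of Hessians is used by Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1].

Each of our constructions has an integer variable $w$, and we always put $\omega:=2w-1$. A function of $\omega^2$ does not distinguish $w=0$ from $w=1$, however large its coefficient, so it leaves the choice between these values to the other terms.

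**Lemma 3.1** *The quartic*
$$F(s,w,z):=(1+s^2+\omega^2)^2+(1+z^2+\omega^2)^2-\omega sz-w$$
*is strictly convex, and $T(-F,0)$ contains $(2r,1,0)$ for every integer $r\ge1$.*

PROOF. The Hessian form of $\omega sz$ is $2(\omega\dot s\dot z+s\dot\omega\dot z+z\dot\omega\dot s)$. Its absolute value is at most $(1+\omega^2)\dot s^2+2\dot z^2+(s^2+z^2)\dot\omega^2$. By (1), $H_F$ is positive definite.

Use the bounds to fix $z=4r(2+r^2)$ and to impose $0\le w\le1$. Up to a constant, $F$ then equals $\phi(\omega s)-w$, where $\phi(s):=(2+s^2)^2-zs$. The function $\phi$ is integer valued on $\mathbb Z$ and has the unique minimizer $r$. Hence $(r,1,z)$ is the only feasible point better than $(-r,0,z)$. □

Two variables are not enough for such an example, in any degree.

**Lemma 3.2** *If $F\in\mathbb Q[x_1,x_2]$ is convex, then $T(-F,0)$ is finite.*

PROOF. Let $W(F):=\{v:\nabla^2F(x)v=0\text{ for all }x\}$, a rational subspace. If $F$ is bounded above on a ray $x_0+\mathbb R_+v$, then $v\in W(F)$. Indeed,
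$$2F(x+tv)\le F(2x-x_0)+F(x_0+2tv),$$
so each convex polynomial $t\mapsto F(x+tv)$ is bounded above for $t\ge0$ and is therefore affine. Thus $v^T\nabla^2F(x)v=0$, and semidefiniteness gives the claim.

If $F$ has an unbounded sublevel set, that set contains a ray, and so $W(F)$ contains a nonzero integer vector. Then $F$ is a linear function plus a convex function of one integer linear form, and Theorem 1.1 applies. We may thus assume that $F$ is coercive.

*Rescaling.* Let $d\ge2$ be the degree of $F$. Its leading form $F^{\rm top}(x)=\lim_{t\to\infty}F(tx)/t^d$ is convex and nonnegative. By the preceding claim and Euler's identity, the zero set of $F^{\rm top}$ is the proper rational subspace $W(F^{\rm top})$. Choose linearly independent $g_1,g_2\in\mathbb Z^2$ such that this subspace lies in $\mathbb Rg_2$. Then $F$ has degree $d$ on $\mathbb Rg_1$ and some positive degree $e\le d$ on $\mathbb Rg_2$. For $R\ge1$, put
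$$F_R(\alpha,\beta):=R^{-1}F(R^{1/d}\alpha g_1+R^{1/e}\beta g_2).$$

These polynomials are uniformly bounded on $[-1,1]^2$, since $F$ is bounded below and $2F_R(\alpha,\beta)\le F_R(2\alpha,0)+F_R(0,2\beta)$. So their coefficients are bounded. Each coefficient is a constant times a power of $R$, and hence converges as $R\to\infty$. The limit polynomial $G$ is convex and nonnegative, and it satisfies $G(t^{1/d}\alpha,t^{1/e}\beta)=tG(\alpha,\beta)$ for $t>0$.

We claim that $G$ vanishes only at the origin. On the axes this follows from the definitions of $d$ and $e$. If $e=d$, then $G$ is $F^{\rm top}$ in the basis $g_1,g_2$, and has no zero off the axes. If $e<d$, a zero off the axes would give a curve of zeros not contained in a line. Its convex hull would have interior points, forcing $G\equiv0$. This proves the claim.

Consequently $G$ is coercive. Take a circle about the origin on which $G\ge3$. For large $R$ we have $F_R\ge2$ on it and $F_R(0)<1$, so the convex set $\{F_R\le1\}$ lies inside this circle.

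*Long critical pairs.* Suppose that $(x_i,y_i)$ are critical pairs with $|h_i|\to\infty$, where $h_i:=y_i-x_i$. By coercivity, $R_i:=F(x_i)\to\infty$. Pass to a subsequence on which $h_i/|h_i|\to v$, and on which the $(\alpha,\beta)$-coordinates of $x_i$ and $y_i$ at scale $R_i$ converge to $p$ and $p'$. Then $G(p)=1$ and $G(p')\le1$.

Let $m_i:=(x_i+y_i)/2$. The points obtained by rounding the coordinates of $m_i$ up or down are intermediate for large $i$. So (C1) gives $G((p+p')/2)\ge1$, and $G$ is constant on the segment from $p$ to $p'$. As $G$ is a coercive polynomial, $p=p'$. Also $\nabla G(p)\ne0$, because $p$ does not minimize $G$. Hence some $g\in\{\pm g_1,\pm g_2\}$ has the following property: for each constant $C$ and all large $i$, we have $g^T\nabla F<0$ within distance $C$ of the segment from $x_i$ to $y_i$.

If $v$ is parallel to $g$, then $x_i+g$ or $y_i+g$ is intermediate for large $i$, contrary to (C1). Otherwise, write each rounding of $m_i$ as $m_i+\sigma h_i+\tau g$. Here $\sigma|h_i|$ and $\tau$ remain bounded. Since the roundings average to $m_i$, one of them has $\tau\ge0$. For large $i$ it has $|\sigma|<1/2$, and so
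$$F(m_i+\sigma h_i+\tau g)\le F(m_i+\sigma h_i)<R_i .$$
This again contradicts (C1). □

**Theorem 3.3** *Let $n,d\ge1$. The pair $(f,A)$ has a finite test set for all concave $f\in\mathbb Q[x_1,\dots,x_n]$ of degree at most $d$ and all $A$ if and only if $n\le2$ or $d\le3$.*

PROOF. For $n\ge3$ and $d\ge4$, use Lemma 3.1 and fix any additional variables by bounds.

For $d\le3$, the Hessian of $F$ is affine and everywhere positive semidefinite, hence constant. Completing squares over $\mathbb Q$ brings $f$ into the form of Theorem 1.1.

For $n\le2$, either Lemma 3.2 applies or $\dim L(A)\le1$. In the latter case, a generator of $\mathbb Z^n\cap L(A)$ and its negative form a test set, by concavity. □

## 4 Test sets and Diophantine equations

We next let a Diophantine equation control whether the long steps of Lemma 3.1 occur. From here on, $C$ denotes constants that are computable from the input and independent of the point and of the multiplier $K$ introduced below.

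**Theorem 4.1** *From $p\in\mathbb Z[a_1,\dots,a_\nu]$ one can compute a strictly concave polynomial $f$ in $\nu+2$ variables, with integer coefficients, such that:*

*(a) if $p$ has infinitely many integer zeros, then $(f,0)$ has no finite test set;*

*(b) if $p$ has finitely many integer zeros, then $(f,A)$ has a finite test set for every $A$.*

PROOF. The variables are $(a,w,s)$. Put
$$V:=(a,\omega),\qquad \rho:=\langle V\rangle,\qquad \eta:=p(a)^2+(\omega^2-1)^2,\qquad N:=\deg(\rho^3\eta),$$
and define
$$F:=K\big(\rho^{2N+1}+(\rho+s^2)^3\big)+\rho^3(\eta s^2-\omega s)-w .$$

Let $\lambda:=\rho^{2N}+(\rho+s^2)^2$. The polynomials $\rho^3\eta$ and $\rho^3\omega$, and their derivatives, are at most $C\rho^N$ in absolute value. The Hessian form of $\rho^3(\eta s^2-\omega s)$ is therefore the sum of $2\rho^3\eta\dot s^2\in[0,C\lambda\dot s^2]$ and a remainder of absolute value at most
$$C\rho^N\big((1+s^2)|\dot V|^2+(1+|s|)|\dot V||\dot s|\big)\ \le\ C\big(\lambda|\dot V|^2+(\rho+s^2)^2\dot s^2\big).$$
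By (1), we can compute a positive integer $K$ for which
$$\lambda|\dot V|^2+\dot s^2\ \le\ H_F\ \le\ CK\lambda\,(|\dot V|^2+\dot s^2) \tag{2}$$
everywhere. In particular, $F$ is strictly convex.

(a) Fix $a$ at a zero of $p$, and impose $0\le w\le1$. Then $\rho=2+|a|^2$, and up to a constant $F$ equals $\phi(\omega s)-w$, where $\phi(s):=K(\rho+s^2)^3-\rho^3s$. Let $r$ minimize $\phi$ over $\mathbb Z$. The feasible points better than $(a,0,-r)$ are exactly the points $(a,1,r')$ with $r'$ an integer minimizer of $\phi$.

For fixed $s$ we have $\phi(s+1)-\phi(s)=-\rho^3+O(\rho^2)$. So the minimizers tend to $+\infty$ with $|a|$, and arbitrarily long steps are needed.

(b) We claim that there is an $S$ such that, at each integer point with $|s|>S$, moving $s$ one unit toward zero strictly decreases $F$. If $\eta\ne0$, then $\eta\ge|\omega|$ because $\omega$ is odd. The move then does not increase $\eta s^2-\omega s$, and it strictly decreases $(\rho+s^2)^3$. Only finitely many $(a,w)$ have $\eta=0$, and for each of them $F$ is a polynomial in $s$ with leading term $Ks^6$. The claim follows.

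Suppose that $(x_i,x_i+h_i)$ are critical pairs for some $A$, with $|h_i|\to\infty$ and $h_i/|h_i|\to v\in L(A)$. If $v$ lies on the $s$-axis, then unit moves of $s$ preserve $Ax$. For large $i$, the claim applied at the endpoint with larger $|s|$ contradicts (C1).

Otherwise, by (2), the matrices $\nabla^2F(x)/\lambda(x)$ are uniformly bounded, and their quadratic forms at $v$ are bounded away from zero. So $v$ has a neighborhood $U$ with $v_1^T\nabla^2F(x)v_2\ge0$ for all real $x$ and all $v_1,v_2\in U$.

Rational points are dense in $\{t\in L(A):t_j=0\text{ whenever }v_j=0\}$. We can thus choose an integer $g\in L(A)$ that has the sign pattern of $v$ and a positive multiple in $U$. For large $i$, the points $x_i+g$ and $x_i+h_i-g$ are intermediate, and $(h_i-g)/|h_i|\in U$. Then
$$\begin{aligned}&F(x_i)+F(x_i+h_i)-F(x_i+g)-F(x_i+h_i-g)\\&\qquad=\int_0^1\!\!\int_0^1 g^T\nabla^2F\big(x_i+\sigma g+\tau(h_i-g)\big)(h_i-g)\,d\sigma\,d\tau\ \ge\ 0,\end{aligned}$$
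contrary to (C2). □

After an unused unknown is added, an equation has either no solution or infinitely many. So if solvability over $\mathbb Z$ is undecidable in $\nu$ unknowns, no algorithm separates the two conclusions of Theorem 4.1 for strictly concave polynomials of unrestricted degree in $\nu+3$ variables. Sun [14] proved this hypothesis for $\nu=11$, and his recent preprint [15] lowers the number to $9$.

## 5 Concave quartic integer maximization

The preceding proof evaluates $p$ inside the objective, which degree four does not allow. We instead let auxiliary variables detect the signs of quadratic polynomials. Bounds could fix those variables and so disable them. To prevent this, we measure them relative to the variable $s$ that makes the long step. A long step then leaves all of them room to move.

We begin with the arithmetic input. Let $E$ be a recursively enumerable set of positive integers, given by a Turing machine.

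**Lemma 5.1** *There are absolute constants $m,k$ with the following property. From the machine one can compute $c\in\mathbb Z^k$ and a vector $q=(q_1,\dots,q_k)$ of integer polynomials of degree at most two in $\pi=(\pi_1,\dots,\pi_m)$ such that, with $\theta:=\pi_1$ and*
$$\gamma(\pi):=\|q(\pi)+\theta c\|_1-\|q(\pi)\|_1,$$

*(a) if $\pi\in\mathbb Z^m$ and $\gamma(\pi)>0$, then $\theta\in E$;*

*(b) each $\theta\in E$ is the first coordinate of some $\pi\in\mathbb Z^m$ with $\gamma(\pi)=2\theta$.*

PROOF. By the Davis–Putnam–Robinson–Matiyasevich theorem [10], every recursively enumerable relation is Diophantine. Apply it to the relation "$\theta$ is a positive integer enumerated by machine $e$". Pass to integer unknowns by the four-square theorem, and to equations of degree at most two by naming intermediate products. Substituting the given $e$ yields a system
$$a^TG_ia=0\quad(i=1,\dots,I),\qquad a=(1,a_1,\dots,a_\nu),\quad a_1=\theta .$$
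The $G_i$ are integer matrices, $I$ and $\nu$ are absolute constants, and an integer $\theta$ extends to an integer solution exactly when $\theta\in E$.

Let the integer $B$ bound the operator norms of the $G_i$. Introduce $\beta=(\beta_0,\dots,\beta_\nu)$, put $\pi:=(a_1,\dots,a_\nu,\beta)$, and let $r_1,\dots,r_\kappa$ list the polynomials
$$\beta_j-\beta_0a_j\ \ (1\le j\le\nu),\qquad a^TG_i\beta\ \ (1\le i\le I),\qquad \beta_0-(\nu B+2)|a|^2 .$$
Every solution $a$ extends to a common integer zero of the $r_j$.

Conversely, suppose that $\pi$ is integral and $|r_j(\pi)|<|\theta|$ for all $j$. As $|\theta|\le|a|\le|a|^2$, we have $\beta_0>(\nu B+1)|a|^2$, whereas
$$\beta_0|a^TG_ia|\le|a^TG_i\beta|+B|a|\,|\beta-\beta_0a|\le(\nu B+1)|a|^2 .$$
So each integer $a^TG_ia$ is zero, and $\theta\in E$.

Now take
$$q:=(r_1,r_1,\dots,r_\kappa,r_\kappa,\,2(\kappa-1)\theta),\qquad c:=(1,-1,\dots,1,-1,\,-2(\kappa-1)).$$
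Since $|r+\theta|+|r-\theta|-2|r|=2\max\{0,|\theta|-|r|\}$, we obtain
$$\gamma(\pi)=2\sum_{j=1}^\kappa\max\{0,|\theta|-|r_j(\pi)|\}-2(\kappa-1)|\theta| .$$
This is positive only if every $|r_j(\pi)|<|\theta|$, and it equals $2|\theta|$ at a common zero of the $r_j$. □

Our quartic has the $n:=m+k+3$ variables $(\pi,w,s,z,X_1,\dots,X_k)$. Put $\xi_j:=2(X_j-s)-1$ and $V_j:=(\pi,\omega,\xi_j)$, and define
$$F:=K\Phi+w^2\Psi+\sum_{j=1}^kP_j,$$
where
$$\begin{aligned}\Phi&:=\langle\omega,s\rangle^2+\langle\pi,\omega,z\rangle^2+\sum_{j}\langle V_j\rangle^2,\\ \Psi&:=(s-z)^2+\sum_j(\xi_j^2-1),\\ P_j&:=\xi_j\big(q_j(\pi)+wc_j\theta\big).\end{aligned}$$
When $\pi$ is understood, we write $y=(s,z,X)$, $F_w(y):=F(\pi,w,y)$ and $\delta:=F_1-F_0$.

**Lemma 5.2** *One can compute a positive integer $K$ for which the following hold.*

*(a) $F$ is strictly convex.*

*(b) At an integer point, a unit change of one coordinate $\pi_i$, $w$ or $X_j$ that decreases $|\pi_i|$, $|\omega|$ or $|\xi_j|$, respectively, strictly decreases $F$.*

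*(c) If $\delta(y)\le0$ and $\|g\|_\infty\le1$, then $\delta(y+g)-\delta(y)\le K(1+|\theta|)$.*

PROOF. We show that each property holds for all $K$ above a computable threshold.

(a) Use the affine coordinates $(\pi,\omega,s,z,\xi)$. By (1),
$$H_\Phi\ge4\sum_V\langle V\rangle|\dot V|^2,$$
where $V$ runs over the $k+2$ tuples in the definition of $\Phi$. In particular, $H_\Phi$ is positive definite.

Apart from the term $-2w^2sz$, the polynomial $F-K\Phi$ is a sum of polynomials of degree at most four, each in a single tuple $V$. The Hessian form of such a polynomial is at most $C\langle V\rangle|\dot V|^2$ in absolute value. For the remaining term,
$$\begin{aligned}|H_{w^2sz}|&=|2sz\dot w^2+4w\dot w(z\dot s+s\dot z)+2w^2\dot s\dot z|\\&\le3(s^2+z^2)\dot w^2+3w^2(\dot s^2+\dot z^2)\ \le\ H_\Phi,\end{aligned}$$
because $w^2\le1+\omega^2$ and $\dot\omega=2\dot w$. Thus $H_F\ge(K-C)H_\Phi$.

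(b) The $\xi_j$ are odd, so $\Psi\ge0$. The move increases neither $\Psi$, nor $w^2$, nor any summand of $\Phi$. It changes at least one $V_j$. Whenever it changes $V_j$, it lowers $\langle V_j\rangle$ by at least one, and so lowers $\langle V_j\rangle^2$ by at least the old value of $\langle V_j\rangle$. Since $P_j$ has degree at most three in $V_j$, it changes by at most $C\langle V_j\rangle$. So $K>C$ suffices.

(c) The polynomial $\Phi$ takes the same value at $w=0$ and at $w=1$. Hence
$$\delta(y)=(s-z)^2+|\xi+\theta c/2|^2-k-\theta^2|c|^2/4 .$$
If $\delta(y)\le0$, the vector $(s-z,\ \xi+\theta c/2)$ has norm at most $C(1+|\theta|)$. Adding $g$ to $y$ moves this vector by at most $C$, and so raises its squared norm by at most $C(1+|\theta|)$. □

Fix such a $K$. By part (b), for integers $\pi,w,s,z$, the minimum of $F$ over $X\in\mathbb Z^k$ is attained with all $\xi_j=\pm1$, that is, with all $X_j\in\{s,s+1\}$. Choosing the best signs gives
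$$\min_{X\in\mathbb Z^k}F_w(s,z,X)=\psi(s,z)+w\big((s-z)^2-\gamma(\pi)\big)\qquad(w=0,1), \tag{3}$$
where
$$\psi(s,z):=K(2+s^2)^2+K(2+|\pi|^2+z^2)^2+kK(3+|\pi|^2)^2-\|q(\pi)\|_1 .$$

For fixed integers $\pi$ and $w$, we can write $F_w(y)=\sum_\ell\phi_\ell(\ell(y))$, where $\ell$ runs over the linear forms $s$, $z$, $s-z$ and $X_j-s$. Differentiation shows that $\phi_\ell''\ge\mu_\ell$, with
$$\mu_s:=8K,\qquad \mu_z:=\mu_{X_j-s}:=K(1+|\theta|),\qquad\mu_{s-z}:=0 .$$
The next lemma is a quantitative form of a standard exchange property of $L^\natural$-convex functions (see [11,7]).

**Lemma 5.3** *Fix integers $\pi,w$. Let $y,h\in\mathbb Z^{k+2}$, and let $\ell$ be one of the above forms with $\ell(h)\ne0$. There is an integer vector $g\sqsubseteq h$ with $\|g\|_\infty=1$ and*
$$F_w(y+g)+F_w(y+h-g)\le F_w(y)+F_w(y+h)-\mu_\ell(|\ell(h)|-1).$$

PROOF. The vector $h$ is the sum, over $i\ge1$, of the indicator vectors of $\{j:h_j\ge i\}$ and the negated indicator vectors of $\{j:h_j\le-i\}$. Choose a summand $g$ with $\ell(g)\ne0$. Each of our forms $\ell'$ is a coordinate or a difference of two coordinates, so $\ell'(g)\in\{0,\operatorname{sgn}\ell'(h)\}$.

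Forms with $\ell'(g)=0$ contribute equally to the two sums of values of $F_w$. To each other form, apply the inequality
$$\phi(t+1)+\phi(t+N-1)\le\phi(t)+\phi(t+N)-\mu(N-1),$$
valid for $\phi''\ge\mu$ and $N\ge1$, or its mirror image, with $N=|\ell'(h)|$. Adding these inequalities proves the lemma. □

We can now bound the smallest test set from both sides.

**Lemma 5.4** *If $t\in T(f,0)$ and $\|t\|_\infty>4$, then $\|t\|_\infty\le\theta$ for some $\theta\in E$.*

PROOF. Take a critical pair with difference $t$.

*The endpoints have the same $\pi$, and their $w$-coordinates are $0$ and $1$.* Suppose that they differ in $\pi_i$. At an endpoint where $|\pi_i|$ is largest, move $\pi_i$ one unit toward the other endpoint. The resulting point is intermediate, and Lemma 5.2(b) contradicts (C1). The same argument applies to $w$ if its two values are distinct and are not $0$ and $1$, since then $|\omega|\ge3$ at one endpoint. If the endpoints agree in both $\pi$ and $w$, some form $\ell$ distinguishes them, and Lemma 5.3 contradicts (C2).

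Thus the endpoints are, in some order, $(\pi,1,y)$ and $(\pi,0,y+h)$, with $\|h\|_\infty=\|t\|_\infty>4$.

*The length is at most $|\theta|$.* The point $(\pi,0,y)$ is intermediate, so $\delta(y)\le0$ by (C1). Given $\ell$ with $\ell(h)\ne0$, take $g$ from Lemma 5.3 for $w=0$. The points $(\pi,1,y+g)$ and $(\pi,0,y+h-g)$ are intermediate. By (C2), the identity $F_1=F_0+\delta$ and Lemma 5.2(c),
$$\begin{aligned}0&<F_1(y+g)+F_0(y+h-g)-F_1(y)-F_0(y+h)\\&\le K(1+|\theta|)-\mu_\ell(|\ell(h)|-1).\end{aligned}$$
Hence
$$|h_z|\le1,\qquad|h_{X_j}-h_s|\le1\ \text{ for all }j,\qquad 8(|h_s|-1)\le|\theta| . \tag{4}$$
It follows that $|h_s|\ge4$ and $\|t\|_\infty\le|h_s|+1\le|\theta|$.

*The number $\theta$ lies in $E$.* Mark the endpoints with superscripts $-$ and $+$, so that $s^+\ge s^-+4$. By (4), $X_j^+>X_j^-$ for all $j$. We have $X_j^--s^-\ge0$, for otherwise raising $X_j^-$ by one would contradict (C1), by Lemma 5.2(b). Similarly, $X_j^+-s^+\le1$. These two differences are within one of each other, by (4). With $s^*:=s^-+2$, we conclude that
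$$X_j^-\le s^*,\qquad X_j^+\ge s^+-1\ge s^*+1 .$$

Let $z^*$ be one of $z^-,z^+$ of least absolute value. Every point $(\pi,0,s^*,z^*,X)$ with $X\in\{s^*,s^*+1\}^k$ is intermediate, and by (3) one of them has value $\psi(s^*,z^*)$. Since $|s^*|<\max\{|s^-|,|s^+|\}$,
$$\psi(s^*,z^*)<\max\{\psi(s^-,z^-),\psi(s^+,z^+)\}.$$
If $\gamma(\pi)\le0$, then (3) shows that $F\ge\psi$ at both endpoints, contradicting (C1). So $\gamma(\pi)>0$, and Lemma 5.1(a) gives $\theta\in E$. In particular, $\theta=|\theta|$. □

**Lemma 5.5** *If $R$ is a positive integer and some $\theta\in E$ satisfies $\theta\ge(32K)^2R^8$, then $T(f,0)$ has at least $R$ elements.*

PROOF. Choose $\pi$ as in Lemma 5.1(b), and put $\tau:=\lceil\sqrt{2\theta}\rceil\ge3$. For $r\in\{1,\dots,R\}$, use the bounds to fix $\pi$ and $z:=\tau+2r-2$, and to impose $0\le w\le1$ and $0\le s\le2r$. Leave $X$ free. Let $x$ be a feasible point with $w=s=0$ and with $X$ chosen optimally for these values.

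By (3), a better point must have $w=1$ and $(s-z)^2<2\theta\le\tau^2$. This forces $s\in\{2r-1,2r\}$.

A better point exists. At $w=1$ and $s=2r$, the term $\psi$ has increased by $16K(r^2+r^4)\le32KR^4\le\sqrt\theta$, while
$$2\theta-(s-z)^2>(\tau-1)^2-(\tau-2)^2=2\tau-3\ge\sqrt\theta .$$
Hence $T(f,0)$ contains a vector whose $s$-coordinate is $2r-1$ or $2r$. These vectors are distinct for distinct $r$. □

Lemmas 5.2, 5.4 and 5.5, with $M:=(32K)^2$, give our main theorem.

**Theorem 5.6** *There are an integer $n$ and an algorithm that, given a Turing machine enumerating a set $E$ of positive integers, returns a strictly concave quartic $f\in\mathbb Z[x_1,\dots,x_n]$ and a positive integer $M$ such that:*

*(a) if $E$ is finite, then $\{t\in\mathbb Z^n:\|t\|_\infty\le\max(E\cup\{4\})\}$ is a test set for $(f,0)$;*

*(b) if $R$ is a positive integer and $E$ has an element at least $MR^8$, then every test set for $(f,0)$ has at least $R$ elements.*

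*In particular, $(f,0)$ has a finite test set if and only if $E$ is finite.*

**Corollary 5.7** *For this $n$, let $f$ range over the strictly concave quartics in $\mathbb Z[x_1,\dots,x_n]$, and let $A=0$.*

*(a) Deciding whether a finite test set exists is $\Sigma^0_2$-complete.*

*(b) The problem remains undecidable under the promise that either $\{-4,\dots,4\}^n$ is a test set or no finite set is.*

*(c) No computable function of the largest absolute value of a coefficient of $f$ bounds the size of the smallest test set whenever that set is finite. The same is true of the length of its longest vector.*

PROOF. (a) Whether a given pair is critical can be decided by finite enumeration. By Lemma 2.2, a finite test set exists exactly when there is an $N$ such that no pair at distance more than $N$ is critical. This is a $\Sigma^0_2$ condition. Hardness follows from Theorem 5.6, since finiteness of a recursively enumerable set is $\Sigma^0_2$-complete [13].

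(b) Given a machine, let $E$ consist of all positive integers if it halts, and be empty otherwise. Apply Theorem 5.6.

(c) Given a machine, let $E$ consist of its running time if it halts, and be empty otherwise. In both cases $T(f,0)$ is finite. A computable strict upper bound $R$ on its size would show that the machine halts within $MR^8$ steps or never, which would decide the halting problem. Finally, a bound on length implies a bound on size. □

By Theorem 3.3, the degree in Corollary 5.7 cannot be lowered. We have not tried to minimize $n$. The finiteness assertion in Theorem 5.6 concerns $A=0$ only, and we do not know whether the version for all matrices, proved in Theorem 4.1, can also be achieved in degree four.
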